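# Particle Filtering with Sampled Observations in a Manifold: Sharp Error Asymptotics for Bounded Smooth Sensors and Two Worked Examples

Claude

*Autonomous unpublished manuscript*

A particle filter sees a continuous observation path only through finitely many samples. This paper determines what is lost in this way when the observation, given a hidden Markov signal, is an elliptic diffusion in a manifold. Said and Manton proved that a particle filter built from connector maps is consistent on compact manifolds, when the number $N$ of particles tends to infinity before the step $\delta$ tends to zero. Here the horizon is fixed, the sensor is bounded, sensor and connector have bounded derivatives, and the increments of the signal satisfy two moment bounds. Compactness is replaced by a bounded geometry condition, which also covers left invariant noise on any connected Lie group. The least mean square error with which any function of the samples can approximate the continuous time filter is shown to be $\delta\int_0^T V(t)\,dt+O(\delta^{3/2})$. The function $V$ is given explicitly in terms of the exterior derivative of the sensor. If $V$ vanishes, the least error is $O(\delta^2)$. For bounded Lipschitz test functions, a particle filter with symmetrised weights and a bounded number of resampling steps comes within $O(\delta^2+\eta^2+1/N)$ of this minimum, where $\eta$ is the error made in simulating the signal. The examples concern Lie groups and the sphere. On the sphere, the new weights can reduce the mean square discretisation error from exact order $\delta$ to $O(\delta^2)$.

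## 1. INTRODUCTION

Measurements of an attitude, a direction or a subspace take their values in a manifold. A natural model for them is a diffusion $Y$ whose drift $H(x_t,Y_t)$, called the sensor, depends on an unknown signal $x$. The filter $\pi_T$ is the law of $x_T$ given the path of $Y$ up to time $T$. Its theory goes back to Duncan [2] and to Pontier and Szpirglas [3]; see also [4]. An algorithm receives only samples of this path. One may therefore ask how well any algorithm can approximate $\pi_T$, and whether a particle filter can do as well.

The starting point is the work of Said and Manton [1]. They turn successive samples into tangent vectors by a connector map, and feed these vectors to a bootstrap filter. Their main result, Proposition 5 of [1], states that on a compact manifold the output $\hat\pi$ satisfies
$$\lim_{\delta\downarrow0}\ \lim_{N\uparrow\infty}\ \mathbb E|\hat\pi(\varphi)-\pi_T(\varphi)|^2=0 .$$
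It rests on an $O(\delta)$ bound for the mean square discretisation error, which goes back to Pontier [5]. Stiefel manifolds are treated in [6]. The authors of [1] leave open the rate of convergence, the joint limit in $\delta$ and $N$, and the removal of compactness.

The present paper answers these questions, and also finds the best error available to any method. Let $\omega$ be the one-form dual to $H$, let $\mathcal Y_T$ be generated by the observation path, and put
$$V(t)=\tfrac14\,\mathbb E\,\big|\mathrm{Cov}\big(\varphi(x_T),\,d\omega(x_t,Y_t)\,\big|\,\mathcal Y_T\big)\big|^2 .$$
Let $e$ be the least mean square error in estimating $\pi_T(\varphi)$ from samples with spacing $\delta$. The main result is Proposition 4. Under the boundedness and regularity conditions (A1–A4) of Section 2, and for bounded Lipschitz $\varphi$, it gives
$$e=\delta\int_0^TV(t)\,dt+O(\delta^{3/2}),\qquad e=O(\delta^2)\ \text{ if } V\equiv0,$$
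$$e\ \le\ \mathbb E|\hat\pi(\varphi)-\pi_T(\varphi)|^2\ \le\ e+C\Big(\delta^2+\eta^2+\frac{K+1}{N}\Big).$$
Here $\hat\pi$ is a particle filter with symmetrised weights which resamples $K$ times. The conditions ask for more regularity than [1], but not for compactness. With no additional regularity, Proposition 7 proves joint convergence for the weights of [1] whenever the sensor is bounded, the observation does not explode, and $\delta$, $\eta$ and $(K+1)/N$ tend to zero.

The closest quantitative results concern Euclidean observations. For a sensor which does not depend on $Y$, Picard [7] obtained the mean square order $\delta^2$. For a sensor which does, Ogihara and Tanaka [8] found the limit law of the error of the Euler scheme, at mean square order $\delta$. Their result describes one scheme and is not a lower bound over all schemes. Proposition 6 is its mean square counterpart for the weights of [1], and shows that these weights are not optimal in general.

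That Lévy areas limit approximation from samples was discovered by Clark and Cameron [9]. Sharp constants and sampling designs for stochastic differential equations were studied by Cambanis and Hu [10] and Müller-Gronbach [11]. The role of the area in robust filtering is explained in [12]. In [9–11], the data are samples of the driving Brownian motion. Samples of a diffusion in a manifold do not in general determine these, and the Gaussian bridge is no longer available. Section 3 replaces it by an integration by parts in the manner of Bismut [13], which shows that the end points of an interval carry almost no information on the mean of the area.

Section 4 uses this fact to compare the algorithm with the exact conditional law given the samples. Two of its ingredients are standard. The symmetrised weights are a form of the trapezoidal rule for Stratonovich integrals. The Monte Carlo error is bounded through the martingale decomposition of Del Moral [14]. Resampling only at a few fixed times was shown to give the bound $O(\delta+1/N)$ in the classical model by Jasra, Yu and Heng [15], and the behaviour of frequent resampling is studied in [16]. Section 5 computes $V$ for Lie groups and for the sphere.

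## 2. FILTERING PROBLEM AND SAMPLING ERROR

The horizon $T$ is fixed. The signal $x$ is a càdlàg Markov process with initial law $\mu$ and natural filtration $(\mathcal X_t)$. Its state space $S$ is Polish, with a metric $d_S$ truncated so that $d_S\le1$.

The manifold $\mathcal M$ is smooth and connected. It carries smooth vector fields $\Sigma_1,\dots,\Sigma_m$ which span every tangent space. Repeated indices $r,v,w$ are summed from $1$ to $m$. As in [1], $\mathcal M$ is given the Riemannian metric for which $X=\langle X,\Sigma_r\rangle\Sigma_r$ for every tangent vector $X$. The observation starts from a fixed point and solves
$$dY_t=H(x_t,Y_t)\,dt+\Sigma_r(Y_t)\circ dB^r_t, \tag{1}$$
where $B$ is a Brownian motion independent of $x$. It is assumed throughout that $H(s,p)\in T_p\mathcal M$ is bounded and jointly continuous, and that (1) with $H=0$ does not explode from any starting point.

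Write $\omega=\langle H,\cdot\rangle$, $h_r=\omega(\Sigma_r)$, $\mathcal L=\frac12\Sigma_r\Sigma_r$ and $c^w_{vr}=\langle[\Sigma_v,\Sigma_r],\Sigma_w\rangle$. The column vectors with entries $h_r$ and $\Sigma_rf$ are denoted $h$ and $\Sigma f$. When $H$ is differentiable in $p$, the exterior derivative of $\omega$ has components
$$\Omega_{vr}=d\omega(\Sigma_v,\Sigma_r)=\Sigma_vh_r-\Sigma_rh_v-c_{vr}^wh_w . \tag{2}$$
For antisymmetric matrices, put $\Omega\cdot\Omega'=\sum_{v<r}\Omega_{vr}\Omega'_{vr}$ and $|\Omega|^2=\Omega\cdot\Omega$. Then $|\Omega|$ is the Riemannian norm of $d\omega$.

The model is realised by a change of measure. Under a probability $\mathbb Q$, let $W$ be a Brownian motion in $\mathbb R^m$, independent of $x$, with filtration $(\mathcal W_t)$. Let $dY=\Sigma_r(Y)\circ dW^r$ and
$$L=\exp\Big(\int_0^Th(x_t,Y_t)\cdot dW_t-\frac12\int_0^T|h(x_t,Y_t)|^2dt\Big).$$
By Girsanov's theorem, (1) holds under $\mathbb P=L\,\mathbb Q$. Expectation under $\mathbb P$ is written $\mathbb E$. Integration over the signal under $\mathbb Q$, with $W$ held fixed, is written $\mathbb E_x$. The stochastic integral in $L$ is an Itô integral along $Y$, so $L$ is a function of $(x,Y)$. The Kallianpur–Striebel formula [1, Proposition 4] reads
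$$\pi_T(\varphi)=\mathbb E[\varphi(x_T)\mid\mathcal Y_T]=\rho(\varphi)/Z,\qquad \rho(\varphi)=\mathbb E_x[\varphi(x_T)L],\qquad Z=\rho(1).$$
The test function $\varphi$ is always bounded and measurable. With $F=(\varphi(x_T)-\pi_T(\varphi))L/Z$, the function $V$ of the introduction is
$$V(t)=\tfrac14\mathbb E|\kappa_t|^2,\qquad \kappa_t=\mathrm{Cov}\big(\varphi(x_T),\Omega(x_t,Y_t)\mid\mathcal Y_T\big)=\mathbb E_x[F\,\Omega(x_t,Y_t)]. \tag{3}$$

Samples are taken on a deterministic grid $0=t_0<\dots<t_n=T$, with $\delta_k=t_{k+1}-t_k$ and $\delta=\max_k\delta_k$. An index $k$ on a process stands for the time $t_k$. Inside an integral in $u$, the index $k$ is the one with $t_k\le u<t_{k+1}$. Let $\mathcal G$ be generated by the samples, and define
$$\pi^*(\varphi)=\mathbb E[\varphi(x_T)\mid\mathcal G],\qquad e=\mathbb E|\pi^*(\varphi)-\pi_T(\varphi)|^2 .$$
Since $\pi^*(\varphi)=\mathbb E[\pi_T(\varphi)\mid\mathcal G]$, any estimator $U$ computed from the samples and from independent random numbers satisfies
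$$\mathbb E|U-\pi_T(\varphi)|^2=e+\mathbb E|U-\pi^*(\varphi)|^2 . \tag{4}$$
Thus $e$ is the least possible error. It will be called the *sampling error*.

A *connector map* is a $C^2$ map $I$ with $I(p,q)\in T_p\mathcal M$ and $I(p,p)=0$, whose derivative in $q$ at $q=p$ is the identity. It defines the symmetrised function
$$G(s,p,q)=\tfrac12\big(\langle H(s,p),I(p,q)\rangle-\langle H(s,q),I(q,p)\rangle\big). \tag{5}$$
Vector fields always act on the last argument of $G$.

A family of functions on $\mathcal M$ is *bounded to order $j$* if its members are $C^j$, and one constant bounds them and all their derivatives $\Sigma_{r_1}\cdots\Sigma_{r_i}f$ with $i\le j$. The following conditions are in force, except in Lemma 5 and Proposition 7.

- **(A1)** $\mathcal M$ is complete, and the $c^w_{vr}$ are bounded to order 2.
- **(A2)** The $h_r(s,\cdot)$ are bounded to order 3. Both $h_r$ and $\Sigma_vh_r$ are Lipschitz in $s$, uniformly in $p$.
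- **(A3)** There is a constant $C$ such that, for $t\le u\le T$ and for $f$ any of the functions $h_r(\cdot,p)$, $\Sigma_vh_r(\cdot,p)$,
$$\mathbb E\,d_S^2(x_u,x_t)\le C(u-t),\qquad \big|\mathbb E[f(x_u)-f(x_t)\mid\mathcal X_t]\big|\le C(u-t).$$
- **(A4)** The $\Sigma_rG(s,p,\cdot)$ are bounded to order 3. Both $\Sigma_rG$ and $\Sigma_v\Sigma_rG$ are Lipschitz in $s$, uniformly in $p,q$.

On a compact manifold, (A1), (A2) and (A4) hold for every smooth connector if $s\mapsto H(s,\cdot)$ is bounded in $C^4$ and Lipschitz in $C^2$. Noncompact examples are given in 5.1. Condition (A3) holds for finite state chains. It also holds for diffusions with bounded coefficients, when the functions $f$ have two uniformly bounded derivatives.

Some conventions will shorten the proofs. Constants never depend on the grid, on $N$ or on $K$. For $2\le\nu<\infty$, let $\|X\|_\nu$ be the $L^\nu(\mathbb Q)$ norm over $W$, with the signal held fixed. Call $X$ *tame* if $\|X\|_\nu\le C_\nu$ for every $\nu$ and every signal path. Write
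$$X=\mathbf O(\varepsilon)\quad\text{if}\quad \mathbb E_x\|X\|_\nu\le C_\nu\,\varepsilon\ \text{ for every }\nu .$$
This relation survives multiplication by a tame variable, by Hölder's inequality. It survives application of $\mathbb E_x$, by Minkowski's inequality. The variables $L^{\pm1}$ are tame because $h$ is bounded, and so are $Z^{\pm1}$ by Jensen's inequality. If $X=\mathbf O(\varepsilon)$ depends only on $W$, then $\mathbb EX^2=\mathbb E_{\mathbb Q}[ZX^2]\le C\varepsilon^2$.

The Burkholder inequalities will be used in the form
$$\Big\|\int g_u\cdot dW_u\Big\|_\nu^2\le C\int\|g_u\|_\nu^2\,du,\qquad \Big\|\sum_k\zeta_k\Big\|_\nu^2\le C\sum_k\|\zeta_k\|_\nu^2, \tag{6}$$
for adapted $g$ and martingale differences $\zeta_k$. Finally, two positive measures $\rho',\rho''$ with normalisations $\pi',\pi''$ satisfy
$$\pi'(\varphi)-\pi''(\varphi)=\frac{(\rho'-\rho'')(\varphi)-\pi''(\varphi)\,(\rho'-\rho'')(1)}{\rho'(1)} . \tag{7}$$

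## 3. STOCHASTIC GEOMETRY OF A SAMPLING INTERVAL

This section establishes two facts about a single interval. The function $G$ matches the line integral of $\omega$ to second order, except for a term which involves $d\omega$ (Proposition 1). The Lévy area, which multiplies that term, is nearly centred given the end points (Proposition 2).

### 3.1. Symmetrised connector maps

**PROPOSITION 1.** *At $q=p$,*
$$G=0,\qquad \Sigma_rG=h_r,\qquad \Sigma_v\Sigma_rG=\Sigma_vh_r-\tfrac12\Omega_{vr}.$$
*In particular, $\mathcal LG=\frac12\Sigma_rh_r$ at $q=p$.*

**PROOF** The function $\langle H(s,p),I(p,q)\rangle$ vanishes on the diagonal, where its derivative in $q$ is $\omega$. Its derivative in $p$ is therefore $-\omega$ there. This gives the first two identities.

Let $\beta_{vr}=\Sigma_v\Sigma_rG-\Sigma_vh_r$ at $q=p$. Since $[\Sigma_v,\Sigma_r]G=c^w_{vr}h_w$ there, (2) gives $\beta_{vr}-\beta_{rv}=-\Omega_{vr}$. It remains to show that $\beta$ is antisymmetric.

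Let $X=\lambda^r\Sigma_r$ with $\lambda$ constant, let $\gamma$ be its integral curve through $p$, and put $g(a,b)=G(s,\gamma_a,\gamma_b)$. Since $g(a,b)=-g(b,a)$, the mixed derivative $\partial_1\partial_2g$ vanishes on the diagonal. Differentiating $\partial_2g(a,a)=\omega(X)(\gamma_a)$ at $a=0$ then gives $XXG=X(\omega(X))$ at $p$. This says that $\lambda^v\lambda^r\beta_{vr}=0$. ∎

### 3.2. Variation of the observation path

Let $D$ be the Malliavin derivative with respect to $W$, with domain $\mathbb D^{1,\nu}$ in $L^\nu$. Its adjoint $D^*$ is defined by $\mathbb E_{\mathbb Q}[X\,D^*g]=\mathbb E_{\mathbb Q}\int D_uX\cdot g_u\,du$.

Besides the chain rule and the rule for differentiating Itô integrals, two results from [17, Sections 1.3 and 1.5] are needed. First, suppose that $X\in\mathbb D^{1,\nu}$ for all $\nu$, that $g$ is adapted, and that $\int|g_u|^2du$ has all moments. Then
$$D^*(Xg)=X\int g_u\cdot dW_u-\int D_uX\cdot g_u\,du . \tag{8}$$
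Second, for $g$ in the space $\mathbb D^{1,\nu}$ of processes, adapted or not, Meyer's inequality gives
$$\|D^*g\|_\nu\le C\,\Big\|\Big(\int|g_u|^2du+\iint|D_tg_u|^2\,dt\,du\Big)^{1/2}\Big\|_\nu . \tag{9}$$

Let $C_w$ be the matrix whose $(v,r)$ entry is $c^r_{wv}$, and solve
$$d\Gamma_t=C_w(Y_t)\,\Gamma_t\circ dW^w_t,\qquad\Gamma_0=\mathrm{Id}.$$
By (A1), $\Gamma$ and $\Gamma^{-1}$ satisfy linear Itô equations with bounded coefficients. Hence, uniformly in the starting point of $Y$,
$$\sup_{t\le T}|\Gamma_t^{\pm1}|\ \text{ is tame},\qquad\|\Gamma_u^{\pm1}-\Gamma_t^{\pm1}\|_\nu\le C|u-t|^{1/2}. \tag{10}$$

**LEMMA 1.** *If $f$ is bounded to order 1, then $f(Y_t)\in\mathbb D^{1,\nu}$ for all $\nu$, and*
$$D_uf(Y_t)=\Gamma_u\Gamma_t^{-1}\,\Sigma f(Y_t)\,1_{u\le t}.$$

This is standard on a compact manifold. A proof under (A1) is given in Appendix A.

### 3.3. The Lévy area given the end points

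Define
$$J_k^{vr}=\int_{t_k}^{t_{k+1}}(W^v_u-W^v_k)\,dW^r_u,\qquad A_k^{vr}=\tfrac12\big(J^{vr}_k-J^{rv}_k\big).$$
Under $\mathbb Q$, the $J_k^{vr}$ are independent of $\mathcal W_{t_k}$, centred and uncorrelated, with variance $\delta_k^2/2$. The areas $A_k^{vr}$ with $v<r$ have the same properties, with variance $\delta_k^2/4$. Put
$$A_k^\circ=A_k-\mathbb E_{\mathbb Q}[A_k\mid Y_k,Y_{k+1}].$$

**PROPOSITION 2.** *One has $\|A_k-A_k^\circ\|_\nu\le C\delta_k^{3/2}$. Under $\mathbb Q$ and given $\mathcal G$, the $A_k^\circ$ are independent and centred.*

**PROOF** The increments of $W$ on different intervals are independent, and $Y_{k+1}$ is a function of $Y_k$ and of the increments on the $k$-th interval. Given $\mathcal G$, these blocks of increments are therefore independent, and the law of the $k$-th block depends only on $(Y_k,Y_{k+1})$. This proves the second claim.

For the first claim, the Markov property reduces the question to an interval $[0,\tau]$ with an arbitrary starting point. Each entry of the area has the form $A=\int_0^\tau\alpha W_u\cdot dW_u$, with $\alpha$ a constant antisymmetric matrix. Let $\bar W=\tau^{-1}\int_0^\tau W_u\,du$ and
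$$g_u=\alpha\Big(W_u-\bar W+\Big(\frac u\tau-\frac12\Big)W_\tau\Big),\qquad\text{so that}\quad\int_0^\tau g_u\,du=0 .$$
Let $\Theta$ be an adapted matrix process whose supremum has all moments. With $\dagger$ denoting the transpose, (8) gives
$$\begin{aligned}D^*(\Theta g)={}&\int_0^\tau\Theta_u\alpha W_u\cdot dW_u-\alpha\bar W\cdot\int_0^\tau\Theta_u^\dagger\,dW_u\\&+\alpha W_\tau\cdot\int_0^\tau\Big(\frac u\tau-\frac12\Big)\Theta_u^\dagger\,dW_u+\int_0^\tau\Big(\frac32-\frac{2u}\tau\Big)\mathrm{tr}(\Theta_u\alpha)\,du .\end{aligned} \tag{11}$$
Take first $\Theta=\mathrm{Id}$. The trace vanishes. The two middle terms are $-\alpha\bar W\cdot W_\tau$ and $\alpha W_\tau\cdot(\frac12W_\tau-\bar W)$, and they cancel by antisymmetry. Hence $D^*g=A$.

Take next $\Theta_u=(\Gamma_u^{-1})^\dagger$. For smooth $f$ with compact support, Lemma 1 gives
$$\mathbb E_{\mathbb Q}\big[f(Y_\tau)D^*(\Theta g)\big]=\mathbb E_{\mathbb Q}\Big[\Gamma_\tau^{-1}\Sigma f(Y_\tau)\cdot\int_0^\tau g_u\,du\Big]=0 .$$
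Consequently,
$$\mathbb E_{\mathbb Q}[A\mid Y_\tau]=\mathbb E_{\mathbb Q}\big[D^*((\mathrm{Id}-\Theta)g)\mid Y_\tau\big].$$
By (10), $\|\mathrm{Id}-\Theta_u\|_\nu\le C\tau^{1/2}$. Apply (11) with $\mathrm{Id}-\Theta$ in place of $\Theta$. By (6) and Hölder's inequality, each of the four terms has norm at most $C\tau^{3/2}$. ∎

## 4. PARTICLE FILTERING ALGORITHM

The weights are introduced in 4.1, where the resulting error in the Kallianpur–Striebel formula is expanded. The algorithm is described in 4.2 and the main result is proved in 4.3. The weights of [1] are examined in 4.4.

### 4.1. Discretised Kallianpur–Striebel formula

The proposed weights are
$$l_k(s)=\exp\Big(G(s,Y_k,Y_{k+1})-\frac{\delta_k}2\big(\Sigma_rh_r+|h|^2\big)(s,Y_k)\Big). \tag{12}$$
No connection enters this formula, and no second order condition is placed on $I$. By Itô's formula and (A4), $\log l_k(s)$ is a stochastic integral over $[t_k,t_{k+1}]$ with bounded integrand, plus a term bounded by $C\delta_k$. Hence, for every real $a$ and every $s$,
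$$\mathbb E_{\mathbb Q}\big[l_k(s)^a\mid\mathcal W_{t_k}\big]\le \exp(C_a\delta_k). \tag{13}$$
Put
$$L^\delta=\prod_{k<n}l_k(x_k),\qquad\rho^\delta(\varphi)=\mathbb E_x[\varphi(x_T)L^\delta],\qquad Z^\delta=\rho^\delta(1),\qquad\pi^\delta=\rho^\delta/Z^\delta .$$
By (13), $L^\delta$, $Z^\delta$ and their inverses are tame.

The error in the likelihood has two leading parts. Let $\Omega_k=\Omega(x_k,Y_k)$ and $a_u=h(x_u,Y_k)-h(x_k,Y_k)$, and define
$$\mathcal A=\sum_k\Omega_k\cdot A_k,\qquad\mathcal U=\int_0^Ta_u\cdot\big(dW_u-h(x_u,Y_u)\,du\big).$$
Also put $d_u=d_S(x_u,x_k)$ and $\Delta^2=\int_0^Td_u^2\,du$. Then $|a_u|\le Cd_u$ and $\Delta^2\le T$, while $\mathbb E_x\Delta^2\le C\delta$ by (A3). From (6), $\|\mathcal A\|_\nu\le C\delta^{1/2}$ and $\|\mathcal U\|_\nu\le C\Delta$.

**LEMMA 2.** *The variable $R=\log(L^\delta/L)$ satisfies $\|R+\mathcal A+\mathcal U\|_\nu\le C(\delta+\Delta^2)$. In particular, $\|R\|_\nu\le C(\delta^{1/2}+\Delta)$.*

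**PROOF** On the $k$-th interval, write $G$ for $G(x_k,Y_k,\cdot)$. Itô's formula and Proposition 1 give
$$\begin{aligned}R={}&\int_0^T\big(\Sigma G(Y_u)-h(x_u,Y_u)\big)\cdot dW_u+\int_0^T\big(\mathcal LG(Y_u)-\mathcal LG(Y_k)\big)du\\&+\frac12\int_0^T\big(|h(x_u,Y_u)|^2-|h(x_k,Y_k)|^2\big)du .\end{aligned} \tag{14}$$

Consider functions $f_u$, bounded to order 2, which may depend on $x$ and $Y_k$. Then $f_u(Y_u)-f_u(Y_k)$ differs from $\int_{t_k}^u\Sigma f_u(Y_t)\cdot dW_t$ by at most $C\delta$. Integrated in $u$ over each interval, these stochastic integrals give martingale differences of norm at most $C\delta_k^{3/2}$. So, by (6),
$$\|f_u(Y_u)-f_u(Y_k)\|_\nu\le C\big(\delta^{1/2}\sup|\Sigma f_u|+\delta\big),\qquad\Big\|\int_0^T\big(f_u(Y_u)-f_u(Y_k)\big)du\Big\|_\nu\le C\delta, \tag{15}$$
where the supremum is taken with $x$ and $u$ fixed.

The first integrand in (14) equals
$$\theta(Y_u)-a_u-\big(f_u(Y_u)-f_u(Y_k)\big),\qquad\theta=\Sigma G-h(x_k,\cdot),\quad f_u=h(x_u,\cdot)-h(x_k,\cdot).$$
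By (A2) and (15), the last bracket has norm at most $C(\delta^{1/2}d_u+\delta)$. The function $\theta$ is bounded to order 3. By Proposition 1, $\theta(Y_k)=0$ and $\Sigma_v\theta_r(Y_k)=-\frac12(\Omega_k)_{vr}$. Itô's formula for $\theta_r$, followed by (15) for $\Sigma_v\theta_r$, gives
$$\big\|\theta_r(Y_u)+\tfrac12(\Omega_k)_{vr}(W^v_u-W_k^v)\big\|_\nu\le C\delta .$$
Since $\frac12(\Omega_k)_{vr}J_k^{vr}=\Omega_k\cdot A_k$, the first integral in (14) is $-\mathcal A-\int a_u\cdot dW_u$, up to an error of norm at most $C(\delta+\delta^{1/2}\Delta)$.

The second integral has norm at most $C\delta$, by (15).

In the third integral, (15) allows $|h(x_u,Y_u)|^2$ to be replaced by $|h(x_u,Y_k)|^2$ at a cost $C\delta$. What remains is
$$\int_0^T\big(a_u\cdot h(x_u,Y_k)-\tfrac12|a_u|^2\big)du .$$
This differs from $\int a_u\cdot h(x_u,Y_u)\,du$ by at most $C(\delta^{1/2}\Delta+\Delta^2)$ in norm. Adding the three contributions proves the lemma. ∎

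In general, $\mathcal U$ is as large as $\mathcal A$. It becomes smaller after averaging over the signal. This is the effect found by Picard [7] in the classical model. The next lemma proves it in the present setting.

**LEMMA 3.** $\mathbb E_x[\varphi(x_T)L\,\mathcal U]=\mathbf O(\delta)$.

**PROOF** The first step is an inequality which holds with $W$ fixed. For every square integrable function $\Psi$ of the signal,
$$\int_0^T\big|\mathbb E_x[\Psi a_u]\big|^2du\le C\delta^2\,\mathbb E_x\Psi^2 . \tag{16}$$
To see this, let $m_u=a_u-\mathbb E_x[a_u\mid\mathcal X_{t_k}]$. By (A3), $|a_u-m_u|\le C\delta$, so it is enough to treat $m_u$. Fix $\lambda\in[0,1)$ and put $u_k=t_k+\lambda\delta_k$. For each component, the variables $m_{u_k}$ are orthogonal, with second moments at most $C\delta$. Bessel's inequality gives
$$\sum_k\delta_k\big|\mathbb E_x[\Psi m_{u_k}]\big|^2\le C\delta^2\,\mathbb E_x\Psi^2,$$
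and integration over $\lambda$ proves (16). The same proof applies to $a'_u=\Sigma h(x_u,Y_k)-\Sigma h(x_k,Y_k)$.

Now fix the signal. By Lemma 1,
$$D_uL=L\big(h(x_u,Y_u)+\Gamma_u(\Lambda_T-\Lambda_u)\big),\qquad\Lambda_u=\int_0^u\Gamma_t^{-1}\Sigma h_r(x_t,Y_t)\big(dW_t^r-h_r(x_t,Y_t)dt\big).$$
The $\Lambda_u$ are uniformly tame, and $\|\Lambda_u-\Lambda_k\|_\nu\le C\delta^{1/2}$. Formula (8) gives
$$L\,\mathcal U=D^*(La)+L\int_0^T\Gamma_u(\Lambda_T-\Lambda_u)\cdot a_u\,du . \tag{17}$$

Consider the first term of (17). The $\mathbb D^{1,\nu}$ norm of $La$ is bounded uniformly in the signal, so $\mathbb E_x$ commutes with $D$ and $D^*$. The term therefore contributes $D^*g$, where $g_u=\mathbb E_x[\varphi(x_T)La_u]$ and
$$D_tg_u=\mathbb E_x[\varphi(x_T)\,D_tL\otimes a_u]+1_{t\le t_k}\,\Gamma_t\Gamma_k^{-1}\,\mathbb E_x[\varphi(x_T)La'_u].$$
By (16),
$$\int|g_u|^2du+\iint|D_tg_u|^2\,dt\,du\le C\delta^2\Big(\big(1+\sup|\Gamma|^2\sup|\Gamma^{-1}|^2\big)\mathbb E_xL^2+\mathbb E_x\int|D_tL|^2dt\Big).$$
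The last bracket is tame, so (9) gives $D^*g=\mathbf O(\delta)$.

Consider the second term of (17). Replacing $\Gamma_u,\Lambda_u$ by $\Gamma_k,\Lambda_k$ changes it by at most $C\delta^{1/2}\Delta$ in norm, hence by $\mathbf O(\delta)$. With $\bar a_k=\int_{t_k}^{t_{k+1}}a_u\,du$, the integral becomes
$$\Lambda_T\cdot\sum_k\Gamma_k^\dagger\bar a_k-\sum_k\Gamma_k\Lambda_k\cdot\bar a_k .$$
Each component of each sum has the form $X=\sum_kb_k\cdot\bar a_k$. Here the $b_k$ are uniformly tame, and $b_k$ is $\mathcal X_{t_k}$-measurable when $W$ is fixed. By (A3), the conditional mean of $\bar a_k$ given $\mathcal X_{t_k}$ is at most $C\delta_k^2$. After it is subtracted, the terms of the sum are orthogonal under $\mathbb E_x$. Therefore
$$\mathbb E_xX^2\le C\,\mathbb E_x\Big[\sum_k|b_k|^2\,\delta_k\int_{t_k}^{t_{k+1}}d_u^2\,du+\Big(\sum_k|b_k|\delta_k^2\Big)^2\Big].$$
Since $d_u$ does not depend on $W$, the right side is $\mathbf O(\delta^2)$. The Cauchy–Schwarz inequality for $\mathbb E_x$ then gives $\mathbb E_x[\Psi X]=\mathbf O(\delta)$ for any tame $\Psi$. Take for $\Psi$ the variable $\varphi(x_T)L$ and the components of $\varphi(x_T)L\Lambda_T$. ∎

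**PROPOSITION 3.** *Let $\mathcal A^\circ=\sum_k\Omega_k\cdot A^\circ_k$. Then $\|\mathcal A-\mathcal A^\circ\|_\nu\le C\delta$, and*
$$\rho(\varphi)-\rho^\delta(\varphi)=\mathbb E_x[\varphi(x_T)L\mathcal A]+\mathbf O(\delta)=\mathbb E_x[\varphi(x_T)L^\delta\mathcal A^\circ]+\mathbf O(\delta). \tag{18}$$

**PROOF** By the Markov property, the $\mathbb Q$-conditional mean of $A_k-A_k^\circ$ given $\mathcal W_{t_k}$ is $\mathbb E_{\mathbb Q}[A_k\mid Y_k]=0$. So $\mathcal A-\mathcal A^\circ$ is a sum of martingale differences, and the first claim follows from Proposition 2 and (6).

Taylor's formula gives
$$|L^\delta-L|\le(L+L^\delta)|R|,\qquad|L^\delta-L-LR|\le(L+L^\delta)R^2 . \tag{19}$$
By Lemma 2, $R^2=\mathbf O(\delta)$, so $L-L^\delta=L(\mathcal A+\mathcal U)+\mathbf O(\delta)$. Lemma 3 now gives the first equality in (18). The second follows from the first claim and from $R\mathcal A=\mathbf O(\delta)$. ∎

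The point of the last expression in (18) is that the coefficient of each $A_k^\circ$ depends on the samples only.

### 4.2. Algorithm description

The signal is simulated by a Markov chain $(x_k^\delta)_{k\le n}$, with initial law $\mu$ and kernels $q_k$. Realise it jointly with $x$ and independently of $W$ under $\mathbb Q$, and let $\mathbb E_x$ integrate over both. Its error is
$$\eta^2=\max_{k\le n}\ \mathbb E_x\,d_S^2(x_k,x_k^\delta).$$
Exact simulation has $\eta=0$, and a scheme of strong order one has $\eta=O(\delta)$. The assumption made in [1] gives $\eta^2=O(\delta)$.

Fix a set $\mathcal K\subset\{0,\dots,n-1\}$ of $K$ resampling indices. Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu$, with equal weights. For $k=0,\dots,n-1$, proceed as follows.

1. Multiply the weight of particle $i$ by $l_k(\xi_k^i)$.
2. If $k\in\mathcal K$, replace the particles by $N$ independent draws from their normalised weighted empirical measure, and make the weights equal.
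3. Move each particle independently with the kernel $q_k$, obtaining $\xi_{k+1}^i$.

The output $\hat\pi$ is the normalised weighted empirical measure of the $\xi_n^i$. It approximates the normalisation $\tilde\pi$ of
$$\tilde\rho(\varphi)=\mathbb E_x\Big[\varphi(x_n^\delta)\prod_{k<n}l_k(x_k^\delta)\Big].$$

### 4.3. Convergence and optimality

The main result is assembled from two lemmas. The first concerns the samples, and the second the particles.

**LEMMA 4.** *One has*
$$\pi^*(\varphi)-\pi^\delta(\varphi)=\mathbf O(\delta), \tag{20}$$
$$\pi_T(\varphi)-\pi^\delta(\varphi)=\mathbb E_x[F\mathcal A]+\mathbf O(\delta)=\sum_k\kappa_k\cdot A_k+\mathbf O(\delta), \tag{21}$$
$$\mathbb E|\pi_T(\varphi)-\pi^\delta(\varphi)|^2=\sum_k\delta_k^2\,V(t_k)+O(\delta^{3/2}). \tag{22}$$

**PROOF** Condition the last form of (18) on $\mathcal G$. By Proposition 2,
$$\mathbb E_{\mathbb Q}[\rho(\varphi)\mid\mathcal G]=\rho^\delta(\varphi)+\mathbf O(\delta).$$
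By Bayes' formula, $\pi^*$ is the normalisation of the left side. So (20) follows from (7).

By (19), $L-L^\delta$ and $Z-Z^\delta$ are $\mathbf O(\delta^{1/2})$. Apply (7) with $\rho'=\rho^\delta$ and $\rho''=\rho$, and use the first form of (18). This gives
$$\pi_T(\varphi)-\pi^\delta(\varphi)=(Z/Z^\delta)\,\mathbb E_x[F\mathcal A]+\mathbf O(\delta).$$
Since $\mathbb E_x[F\mathcal A]=\mathbf O(\delta^{1/2})$, the factor $Z/Z^\delta$ may be dropped, and (21) follows.

For (22), let $F^\delta=(\varphi(x_T)-\pi^\delta(\varphi))L^\delta/Z^\delta$ and $\kappa_k^\delta=\mathbb E_x[F^\delta\Omega_k]$. Then $F^\delta-F=\mathbf O(\delta^{1/2})$. Hence $\kappa_k^\delta-\kappa_k=\mathbf O(\delta^{1/2})$ uniformly in $k$, and
$$\pi_T(\varphi)-\pi^\delta(\varphi)=X+\mathbf O(\delta),\qquad X=\mathbb E_x[F^\delta\mathcal A^\circ]=\sum_k\kappa_k^\delta\cdot A_k^\circ=\mathbf O(\delta^{1/2}).$$
The left side of (22) is therefore $\mathbb E_{\mathbb Q}[Z^\delta X^2]+O(\delta^{3/2})$. Both $Z^\delta$ and $\kappa_k^\delta$ are $\mathcal G$-measurable, so Proposition 2 removes the cross terms:
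$$\mathbb E_{\mathbb Q}[Z^\delta X^2]=\sum_k\mathbb E_{\mathbb Q}\big[Z^\delta(\kappa_k^\delta\cdot A_k^\circ)^2\big]=\sum_k\mathbb E_{\mathbb Q}\big[Z(\kappa_k\cdot A_k)^2\big]+O(\delta^{3/2}).$$
In the last step, the $k$-th term was changed by at most $C\delta^{1/2}\delta_k^2$.

The coefficient $\kappa_k$ depends on the whole observation path, so it is not independent of $A_k$. To separate them, take an independent copy $x'$ of the signal and mark the corresponding quantities with a prime. Then
$$\sum_k\Big((\kappa_k\cdot A_k)^2-\frac{\delta_k^2}4|\kappa_k|^2\Big)=\mathbb E_x\mathbb E_{x'}\Big[FF'\sum_k\Big((\Omega_k\cdot A_k)(\Omega'_k\cdot A_k)-\frac{\delta_k^2}4\,\Omega_k\cdot\Omega_k'\Big)\Big].$$
For fixed $x,x'$, the inner sum consists of martingale differences of norm at most $C\delta_k^2$. By (6), its norm is at most $C\delta^{3/2}$. Since $ZFF'$ is tame, (22) follows. ∎

**LEMMA 5.** *Let the algorithm be run with any positive, $\mathcal W_{t_{k+1}}$-measurable weights $l_k(s)$ which satisfy (13). Then*
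$$\mathbb E|\hat\pi(\varphi)-\tilde\pi(\varphi)|^2\le C(K+1)/N .$$

**PROOF** Let $k_1<\dots<k_K$ be the elements of $\mathcal K$. Put $k_0=-1$, $k_{K+1}=n$ and $l_n=1$. Stage $j$ consists of the indices $k_{j-1}<k\le k_j$. With $\xi_k^i$ denoting positions before resampling, define
$$w_j^i=\prod_{k_{j-1}<k\le k_j}l_k(\xi_k^i),\qquad z_0=1,\qquad z_j=z_{j-1}\,\frac1N\sum_iw_j^i,$$
$$\psi_j(s)=\mathbb E_x\Big[\varphi(x_n^\delta)\prod_{k>k_j}l_k(x_k^\delta)\ \Big|\ x^\delta_{k_j}=s\Big],\qquad M_j=z_{j-1}\,\frac1N\sum_iw_j^i\,\psi_j(\xi^i_{k_j}).$$
Given $W$ and the earlier stages, the $N$ trajectories of stage $j$ are independent and identically distributed. Given $W$, the sequence $(M_j)$ is thus a martingale which starts at $M_0=\tilde\rho(\varphi)$. It ends at $\hat\rho(\varphi):=z_{K+1}\hat\pi(\varphi)$, and
$$\mathbb E_{\mathbb Q}\big[(\hat\rho(\varphi)-\tilde\rho(\varphi))^2\mid W\big]\le\frac1N\sum_{j=1}^{K+1}\mathbb E_{\mathbb Q}\big[(z_{j-1}w_j^1\psi_j(\xi^1_{k_j}))^2\mid W\big]. \tag{23}$$

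Once the random numbers of the algorithm are fixed, $\xi_k^i$ is $\mathcal W_{t_k}$-measurable. Condition backwards in time, using (13) with $a=4$, and Jensen's inequality for the averages in $\psi_j$ and $z_{j-1}$. Each interval contributes one factor $\exp(C_4\delta_k)$, so
$$\mathbb E_{\mathbb Q}\big(z_{j-1}w_j^1\psi_j(\xi_{k_j}^1)\big)^4\le\exp(C_4T)\sup|\varphi|^4 .$$
The left side of (23) therefore has $L^2(\mathbb Q)$ norm at most $C(K+1)/N$. The same holds for $\varphi=1$. Finally, apply (7) with $\rho'=\tilde\rho$ and $\rho''=\hat\rho$, and note that $Z/\tilde\rho(1)^2$ is a tame function of $W$. ∎

**PROPOSITION 4 (main result).** *Assume (A1–A4), and let $\varphi$ be bounded and measurable. The function $V$ of (3) is Hölder continuous of exponent $1/2$. There is a constant $C$, independent of the grid, of $N$, of $\mathcal K$ and of the chain $x^\delta$, such that the following hold.*

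*(a) The sampling error satisfies*
$$\Big|e-\sum_k\delta_k^2\,V(t_k)\Big|\le C\delta^{3/2}.$$
*For equally spaced samples, $e=\delta\int_0^TV(t)\,dt+O(\delta^{3/2})$.*

*(b) If $\int_0^TV(t)\,dt=0$, then $e\le C\delta^2$.*

*(c) If $\varphi$ is Lipschitz, or if $\eta=0$, the particle filter with weights (12) satisfies*
$$e\ \le\ \mathbb E|\hat\pi(\varphi)-\pi_T(\varphi)|^2\ \le\ e+C\Big(\delta^2+\eta^2+\frac{K+1}N\Big).$$

**PROOF** By (2), (A1) and (A2), $\Omega$ is bounded to order 2 and Lipschitz in $s$. With Itô's formula and (A3), this gives $\Omega(x_u,Y_u)-\Omega(x_t,Y_t)=\mathbf O(|u-t|^{1/2})$. By (3), the same holds for $\kappa_u-\kappa_t$. Since $\kappa$ is bounded, $V$ is Hölder continuous.

Part (a) follows from (20) and (22). In case (b), continuity gives $V\equiv0$. Every $\kappa_k$ then vanishes almost surely, and (20) and (21) give $\pi_T(\varphi)-\pi^*(\varphi)=\mathbf O(\delta)$.

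For (c), write $\log l_k$ by Itô's formula, and use (6) with the Lipschitz bounds in (A2) and (A4). This gives
$$\Big\|\sum_k\big(\log l_k(x_k^\delta)-\log l_k(x_k)\big)\Big\|_\nu\le C\Big(\sum_k\delta_k\,d_S^2(x_k^\delta,x_k)\Big)^{1/2}.$$
Both products of weights are tame. As in (19), their difference is therefore $\mathbf O(\eta)$. Also $\varphi(x^\delta_n)-\varphi(x_T)=\mathbf O(\eta)$. By (7), $\tilde\pi(\varphi)-\pi^\delta(\varphi)=\mathbf O(\eta)$. Together with (20) and Lemma 5, this gives
$$\mathbb E|\hat\pi(\varphi)-\pi^*(\varphi)|^2\le C\big(\delta^2+\eta^2+(K+1)/N\big).$$
The result follows from (4). ∎

Suppose that $K$ is bounded and the samples are equally spaced. If $\eta^2=O(\delta)$, the error is $O(\delta+1/N)$, with no relation imposed between $\delta$ and $N$. If $V\not\equiv0$, $\eta^2=o(\delta)$ and $N\delta\to\infty$, the ratio of the error to the least possible error tends to one.

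The next statement says when each of the two rates occurs, and what can be gained from unequal spacing.

**PROPOSITION 5.** *Assume (A1–A4).*

*(a) If $d\omega(s,\cdot)$ does not depend on $s$, then $V\equiv0$ for every $\varphi$. This covers all gradient sensors and all manifolds of dimension one. If instead $\Omega(x_T,p)$ is not almost surely constant for some $p\in\mathcal M$, then $\int_0^TV>0$ for some bounded Lipschitz $\varphi$.*

*(b) Let $e_n$ be the infimum of $e$ over deterministic grids with $n$ intervals. Then*
$$\lim_{n\to\infty}n\,e_n=\Big(\int_0^T\sqrt{V(t)}\,dt\Big)^2 .$$

**PROOF** (a) In the first case, $\Omega(x_t,Y_t)$ is $\mathcal Y_T$-measurable, so $\kappa_t=0$.

For the second case, let $(s_i)$ be dense in $S$. The finite products of the functions $d_S(\cdot,s_i)$, including the empty product, are bounded and Lipschitz. They form a countable family which determines finite signed measures. Suppose that $V(T)=0$ for each of them. Then, almost surely, $\Omega(\cdot,Y_T)$ is constant $\pi_T$-almost everywhere. Since $L>0$, the measure $\pi_T$ is equivalent to the law of $x_T$. So the variance of $\Omega(x_T,p)$ vanishes for almost every $p$, with respect to the law of $Y_T$. This law has full support, by ellipticity and connectedness, and the variance is continuous in $p$. The variance thus vanishes everywhere, contrary to the hypothesis. Hence $V(T)>0$ for some $\varphi$ in the family, and $\int V>0$ by continuity.

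(b) Fix $\varepsilon>0$. Refine a grid with $n$ intervals by adding the uniform grid with $\lceil\varepsilon n\rceil$ intervals. This does not increase $e$, and makes the mesh at most $T/(\varepsilon n)$. For the refined grid, the Cauchy–Schwarz inequality gives
$$\sum_k\delta_k^2V(t_k)\ge\frac1{n+\lceil\varepsilon n\rceil}\Big(\sum_k\delta_k\sqrt{V(t_k)}\Big)^2 .$$
By Proposition 4(a), $\liminf ne_n\ge(1+\varepsilon)^{-1}(\int\sqrt V)^2$.

Conversely, take the grid on whose intervals $\sqrt V+\varepsilon$ has equal integrals. Its mesh is $O(1/n)$, and Proposition 4(a) gives $\limsup ne_n\le(\int\sqrt V+\varepsilon T)^2$. Now let $\varepsilon\downarrow0$. ∎

### 4.4. The original weights

Let $\nabla$ be the Le Jan–Watanabe connection of the fields $\Sigma_r$. It is compatible with the metric and satisfies $\nabla_{\Sigma_r}\Sigma_r=0$; see [1, Section 3.2] and [18]. The weights of [1] are
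$$l_k^0(s)=\exp\Big(G^0(s,Y_k,Y_{k+1})-\frac{\delta_k}2|h(s,Y_k)|^2\Big),\qquad G^0(s,p,q)=\langle H(s,p),I(p,q)\rangle . \tag{24}$$
They require the Hessian of $I$ in its second argument to satisfy $\nabla^2I(p,p)(X,X)=0$, which is assumed in this subsection. It follows that $XXG^0=\omega(\nabla_XX)$ at $q=p$ for every vector field $X$. In particular, $\mathcal LG^0=0$ at $q=p$. Up to the indexing of the last step, the algorithm of [1] is that of 4.2 with weights (24) and $K=n$.

Let $\pi^0$ be defined like $\pi^\delta$, with (24) in place of (12). Put
$$\Xi_{vr}=\tfrac12\big(\langle\nabla_{\Sigma_v}H,\Sigma_r\rangle+\langle\nabla_{\Sigma_r}H,\Sigma_v\rangle\big),\qquad V^0(t)=\tfrac12\sum_{v,r}\mathbb E\big[\mathrm{Cov}\big(\varphi(x_T),\Xi_{vr}(x_t,Y_t)\mid\mathcal Y_T\big)^2\big].$$

**PROPOSITION 6.** *Assume (A1–A4), with $G^0$ in place of $G$. For equally spaced samples,*
$$\mathbb E|\pi^0(\varphi)-\pi_T(\varphi)|^2=\delta\int_0^T\big(V(t)+V^0(t)\big)dt+o(\delta).$$

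**PROOF** Let $\beta_{vr}=\Sigma_v\Sigma_rG^0-\Sigma_vh_r$ at $q=p$. As in Proposition 1, its antisymmetric part is $-\frac12\Omega$. Its symmetric part is $-\Xi$, because $XXG^0-X\langle H,X\rangle=-\langle\nabla_XH,X\rangle$ at $q=p$.

Since $\mathcal LG^0=0$ at $q=p$, formula (14) holds for $G^0$. The proofs of Lemma 2, of the first equality in (18) and of the first equality in (21) then apply, with $\mathcal A$ replaced by
$$\mathcal A^0=\sum_k\zeta_k,\qquad\zeta_k=-\beta_{vr}(x_k,Y_k)J_k^{vr}.$$
With two copies of the signal, the mean square error is therefore
$$\mathbb E_{\mathbb Q}\Big[ZFF'\sum_{j,k}\zeta_j\zeta_k'\Big]+O(\delta^{3/2}).$$

The diagonal terms are handled as at the end of the proof of Lemma 4. Up to $O(\delta^{3/2})$, they give
$$\frac{\delta^2}2\sum_k\sum_{v,r}\mathbb E\big[\mathrm{Cov}\big(\varphi(x_T),\beta_{vr}(x_k,Y_k)\mid\mathcal Y_T\big)^2\big]=\delta^2\sum_k(V+V^0)(t_k).$$
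The equality uses the orthogonality of symmetric and antisymmetric matrices. The function $V+V^0$ is continuous, since $\beta$ is bounded and continuous and $(x_t,Y_t)$ is continuous in probability.

For the other terms, fix $x,x'$ and put $X_\delta=\delta^{-1}\sum_{j<k}\zeta_j\zeta'_k$. By (6), $\|X_\delta\|_2\le C$. Let $\mathcal E$ be the Girsanov density which gives $W$ a bounded deterministic drift. Under this drift, the mean of $J_k$ given $\mathcal W_{t_k}$ is $O(\delta^2)$. Since $\|\sum_{j<k}\zeta_j\|_2\le C\delta^{1/2}$, the mean of $\mathcal EX_\delta$ over $W$ is $O(\delta^{1/2})$. Such densities span a dense subspace of $L^2$, so $X_\delta\to0$ weakly. The variable $ZFF'$ is tame and does not depend on $\delta$. Dominated convergence in $(x,x')$ now shows that the terms with $j<k$ contribute $o(\delta)$. By symmetry, so do those with $j>k$. ∎

Thus the original weights reach the least error to first order exactly when $V^0\equiv0$. Their consistency, on the other hand, needs neither compactness nor (A1–A4).

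**PROPOSITION 7.** *Assume only that $H$ is bounded and continuous, and that there is no explosion, as in Section 2. Let $\varphi$ be bounded and continuous. With the weights (24),*
$$\mathbb E|\hat\pi(\varphi)-\pi_T(\varphi)|^2\to0\qquad\text{whenever}\qquad\delta\to0,\quad\eta\to0,\quad(K+1)/N\to0 .$$
*The last condition cannot be weakened.*

**PROOF** Let $\tau$ be the exit time of $Y$ from a relatively compact open set containing $Y_0$. Replace $t_k$ by $t_k\wedge\tau$ in the samples and in the step lengths which appear in (24). The logarithm of the product of these stopped weights along $x^\delta$ is
$$\int_0^{T\wedge\tau}\Sigma G^0(x_k^\delta,Y_k,Y_u)\cdot dW_u+\int_0^{T\wedge\tau}\Big(\mathcal LG^0(x_k^\delta,Y_k,Y_u)-\tfrac12|h(x_k^\delta,Y_k)|^2\Big)du .$$
The integrands are bounded. For almost every $u$, they converge in probability to $h(x_u,Y_u)$ and $-\frac12|h(x_u,Y_u)|^2$. So the product converges in probability to the likelihood stopped at $\tau$.

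The stopped weights satisfy (13), so this convergence also holds in $L^1(\mathbb Q)$, and Lemma 5 applies to them. On $\{\tau>T\}$, the stopped and unstopped quantities coincide. Hence the limit superior of the error is at most $4\sup|\varphi|^2\,\mathbb P(\tau\le T)$. This is arbitrarily small when the open set is large.

For the last claim, take $H=0$, a constant signal uniform on $\{-1,1\}$, and $\varphi(s)=s$. Then $\pi_T(\varphi)=0$. Let $\bar\xi$ be the mean of the particles. The initial draw gives $\mathbb E(1-\bar\xi^2)=1-1/N$, and each resampling multiplies this quantity by $1-1/N$. The error is therefore $1-(1-1/N)^{K+1}$, which tends to zero only if $(K+1)/N\to0$. ∎

In particular, resampling at every step of a uniform grid requires $N\delta\to\infty$ in general, even for consistency.

## 5. EXAMPLES: OBSERVATIONS IN A LIE GROUP AND IN $S^2$

In both examples, the sensor is built from a bounded Lipschitz vector function $b(s)$. The signal is assumed to satisfy the bounds of (A3) for the components of $b$.

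### 5.1. Observations in a Lie group

Let $\mathcal M$ be a connected Lie group, compact or not. Let $(\Sigma_r)$ be a basis of left invariant fields, and take $H=b_r(s)\Sigma_r$. The metric is left invariant and complete, there is no explosion, and the $c^w_{vr}$ are constants.

Choose smooth functions $\chi_r$ with compact support, such that $\chi_r=0$ and $(\Sigma_v\chi_r)$ is the identity matrix at the neutral element. Then $I(p,q)=\chi_r(p^{-1}q)\Sigma_r(p)$ is a connector map, and
$$G(s,p,q)=\tfrac12\,b_r(s)\big(\chi_r(p^{-1}q)-\chi_r(q^{-1}p)\big),\qquad\Omega_{vr}=-c_{vr}^w\,b_w(s).$$
Conditions (A1–A4) follow from left invariance. On an abelian group, $V\equiv0$ and the sampling error is $O(\delta^2)$.

On $SO(3)$, take the usual basis, with $[\Sigma_1,\Sigma_2]=\Sigma_3$ and its cyclic permutations. For equally spaced samples,
$$e=\frac\delta4\int_0^T\mathbb E\big|\mathrm{Cov}\big(\varphi(x_T),b(x_t)\mid\mathcal Y_T\big)\big|^2dt+O(\delta^{3/2}).$$
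For instance, let the signal be constant and uniform on $\{-1,1\}$, with $b(s)=(0,0,s)$ and $\varphi(s)=s$. Then $\pi_T(\varphi)=\tanh W_T^3$, and
$$e=\frac{\delta T}4\,\mathbb E\big[\cosh^{-4}(T+B_T^3)\big]+O(\delta^{3/2}).$$
With continuous observation, antidevelopment reduces this problem to an additive noise model, in which the single value $W_T^3$ determines the filter. The formula shows that this reduction does not survive sampling.

### 5.2. Observations in $S^2$

As in [1], let $\Sigma_r(p)=\mathbf e_r\times p$, where $(\mathbf e_r)$ is the canonical basis of $\mathbb R^3$. Let $I(p,q)=\Pi_pq$, the orthogonal projection of $q$ on the tangent plane at $p$. The metric is the round one, $\nabla$ is its Levi-Civita connection, and $2\mathcal L$ is the Laplacian. Samples are equally spaced. Put
$$Q(t)=\mathbb E\big[\mathrm{Cov}\big(\varphi(x_T),\,b(x_t)\cdot Y_t\mid\mathcal Y_T\big)^2\big].$$

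Consider first the rotation sensor $H=b(s)\times p$. Here $G=(b\times p)\cdot q$ and $\Sigma_rh_r=0$, so the weights (12) and (24) coincide. The form $d\omega$ is $2\,b\cdot p$ times the area form, which gives $V=Q$. Thus no estimator improves on $\delta\int_0^TQ$ to first order, and the weights used in [1] for this model reach that value.

Consider next the gradient sensor $H=\Pi_pb(s)$, which attracts the observation towards the direction of $b(s)$. Now $V\equiv0$. With $p=Y_k$ and $q=Y_{k+1}$, the weights (12) are
$$\log l_k(s)=\tfrac12(1+p\cdot q)\;b(s)\cdot(q-p)+\delta\;b(s)\cdot p-\tfrac\delta2|\Pi_pb(s)|^2 .$$
For Lipschitz $\varphi$, Proposition 4 bounds the error by $C(\delta^2+\eta^2+(K+1)/N)$.

For this sensor, $\nabla_XH=-(b\cdot p)X$, so $V^0=Q$. Take the binary signal of 5.1, with the same $b$ and $\varphi$. Then
$$Q(t)=\mathbb E\big[(1-\pi_T(\varphi)^2)^2\,(Y_t^3)^2\big]>0\qquad\text{for }t>0 .$$
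By Proposition 6, the original weights leave an error of exact order $\delta$, even with exact simulation and infinitely many particles. The symmetrised weights reduce it to $O(\delta^2)$.

## 6. CONCLUSION

Under conditions (A1–A4), the first order cost of sampling an observation in a manifold is determined by the conditional covariance between the quantity to be estimated and the exterior derivative of the sensor. For equally spaced samples, the least mean square error is either of exact order $\delta$, with an explicit constant, or at most of order $\delta^2$. A particle filter with symmetrised weights exceeds it by at most $C(\delta^2+\eta^2+(K+1)/N)$ for bounded Lipschitz test functions.

The constants depend on the horizon, and no estimate uniform in time is claimed. Sampling and resampling times are deterministic. The sensor is bounded, as in the convergence theorem of [1], so Gaussian signals with linear sensors are not covered.

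## APPENDIX A

This appendix proves Lemma 1. Let $\Phi_t:T_{Y_0}\mathcal M\to T_{Y_t}\mathcal M$ be the derivative of the stochastic flow, and put $P_v(t)=\Phi_t^{-1}\Sigma_v(Y_t)$. The Stratonovich chain rule gives
$$dP_v=\Phi_t^{-1}[\Sigma_w,\Sigma_v](Y_t)\circ dW^w=c_{wv}^r(Y_t)\,P_r\circ dW^w .$$
By uniqueness, $P_v(t)=(\Gamma_t)_{vr}P_r(0)$. Therefore
$$\Phi_t\Phi_u^{-1}\Sigma_r(Y_u)=(\Gamma_u\Gamma_t^{-1})_{rv}\,\Sigma_v(Y_t). \tag{25}$$

For an equation driven by smooth fields with compact support, embed $\mathcal M$ in a Euclidean space and extend the fields. By [17, Sections 2.2 and 2.3], the solution belongs to every $\mathbb D^{1,\nu}$, and $D_u^rY_t=\Phi_t\Phi_u^{-1}\Sigma_r(Y_u)$ for $u\le t$. With (25), this proves the lemma when $\mathcal M$ is compact.

In general, completeness provides a smooth proper function $\varrho\ge0$ with bounded gradient, obtained by smoothing the distance from $Y_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
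$$\varrho^*=\sup_{u\le T}\varrho(Y_u),\qquad X_j=\chi(\varrho^*-j)\,f(Y_t).$$
The variable $X_j$ is unchanged if the $\Sigma_r$ are replaced by fields with compact support which agree with them on $\{\varrho\le j+2\}$. For the modified equation, $\varrho^*$ is Malliavin differentiable, and the norm of its derivative is at most the supremum of the norms of the $D\varrho(Y_u)$. This follows by taking maxima over finite sets of times and passing to the limit [17, Proposition 2.1.10]. Hence $X_j\in\mathbb D^{1,\nu}$.

On $\{\varrho^*<j+2\}$, the modified solution and its derivative flow agree with the original ones, so (25) applies. On $\{\varrho^*\ge j+1\}$, $DX_j=0$ by locality of $D$. It follows that, uniformly in $j$,
$$\Big(\int_0^T|D_uX_j|^2du\Big)^{1/2}\le C\sup|\Gamma|\,\sup|\Gamma^{-1}| .$$
On $\{\varrho^*<j\}$, one has $X_j=f(Y_t)$, and $DX_j$ is the expression stated in the lemma. Since $Y$ does not explode, these events exhaust the probability space. By (10) and dominated convergence, $X_j$ and $DX_j$ converge in $L^\nu$. The lemma follows because $D$ is closed. ∎
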